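# Tight Error Bounds for the Network Scale-Up Method with an Adversarial Hidden Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Scale-Up Method (NSUM) estimates the prevalence of a hidden sub-population by asking sampled nodes how many neighbors they have and how many of those are hidden. Díaz-Aranda et al. proved that $O(\log n)$ samples give error $1+\epsilon$ in a random network on $n$ nodes, provided the hidden set is fixed before the network is drawn. They left open the case in which an adversary chooses it afterwards. We obtain two main results for this case. First, there is a sharp threshold in the mean degree. For hidden sets of prevalence at least $\rho$, it lies at $(2+o(1))\epsilon^{-2}\ln(1/\rho)$ as $\rho,\epsilon\to0$. Above it, one estimator works for all such sets. Below it, under a condition on the maximum degree, every method fails even if all nodes are surveyed. Second, we give matching upper and lower bounds on the sample size in terms of the degree sequence. A clipped Ratio of Sums attains them, and the two classical estimators do not.

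**Keywords:** Network Scale-Up Method; Aggregated Relational Data; Sample Complexity; Sharp Threshold; Robust Estimation

## 1 Introduction

Many groups that matter to public health and social policy cannot be counted directly, because their members are hard to reach or unwilling to identify themselves. NSUM [2, 12] counts them through their acquaintances. Each respondent reports a number of contacts and the number of those contacts who belong to the group. These answers are called Aggregated Relational Data (ARD). They are usually combined by the Mean of Ratios (MoR) or the Ratio of Sums (RoS), estimators that have recently also been used to monitor peer-to-peer systems [15].

The closest earlier work is that of Díaz-Aranda et al. [5], who analyzed two extremes. If an adversary chooses both the network and the hidden set, every deterministic method can be wrong by a factor $\sqrt{(n-1)/2}$. If the network is random and independent of a hidden set of prevalence $\rho$, then MoR and RoS have error at most $1+\epsilon$ with high probability after $O(\log n/(\rho\epsilon^2))$ samples. That independence excludes traits that spread along edges or depend on popularity. Their conclusions ask what happens when the network is random and the adversary then places the hidden set. Their paper also gives no lower bound on the sample size. We know of no later work that settles either question.

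Sample-size heuristics appear in [10], and the robustness of the classical estimators is compared in [11]. It is well known that NSUM is biased when hidden nodes have atypical degrees [6]. Our lower bound shows that no processing of the ARD removes this effect. Bias and variance bounds for related polling schemes are given in [4, 13]. Controlling all subsets of a random graph by a union bound is standard for samplers and extractors [14], and typical and worst-case subsets for samplers are compared in [1]. Our estimator uses Huber's clipped score [8], analyzed through the sign of a monotone sum as in Catoni [3].

**Our Contributions.** Let $\beta=1+\epsilon$ be the target error and $\rho$ a lower bound on the prevalence. Put

$$d_*=\frac{\ln(1/\rho)}{J(\beta)},\qquad J(\beta)=1-\frac{x}{\sinh x}\,e^{1-x\coth x},\quad x=\ln\beta. \tag{1}$$

Here $J(\beta)\sim\epsilon^2/2$ as $\epsilon\to0$. The lower bounds below assume that $\rho$ is small and the maximum degree is not too large.

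- We extend the logarithmic sample-size guarantee of [5] to **all hidden sets**, including those chosen after seeing the network, when the mean degree $\bar d$ exceeds $(1+o(1))d_*$. Below $(1-o(1))d_*$, no method has such a guarantee (Theorems 1 and 2).
- We determine the optimal failure probability for general degree sequences, up to a constant in the exponent and the same $1\pm o(1)$ factor in $d_*$. For Erdős–Rényi networks above the threshold, the optimal sample size for failure probability $1/n$ is
$$\Theta\Big(\frac{\ln n}{\rho\epsilon^2\bar d}+\frac{\ln n}{\ln(\bar d/d_*)}\Big).$$
- We show that MoR and RoS can need more samples than our estimator by a factor $\Omega(1/(\rho\ln(1/\rho)))$.
- With full sampling and no prevalence bound, we find the optimal error with its leading constant. It is $\sqrt{ne^{-\bar d}}$ when $\bar d\le(1-\Omega(1))\ln n$, and $J^{-1}(1/c)$ when $\bar d\sim c\ln n$ with $c>1$. Thus the $\Omega(\sqrt n)$ bound of [5] holds even when the adversary has no control over the network.

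## 2 Model and Definitions

**Network model.** Let $V=\{1,\dots,n\}$. Fix in-degrees $1\le R_1\le\dots\le R_n=\Delta\le n-1$, with mean $\bar d$. In the directed network $G$, each node $v$ independently chooses a uniformly random $R_v$-subset of $V\setminus\{v\}$ as its in-neighbors. We say that $v$ *names* these nodes. This is the random network of [5] conditioned on its degrees.

**Sampling.** Fix $\rho\in[1/n,1/2]$. A hidden set $H$ of size $h$ is *admissible* if $\rho n\le h<n$. The adversary sees $G$ and chooses an admissible $H$. A uniformly random $m$-subset $S\subseteq V$ is then drawn. Each $v\in S$ reports $R_v$ and the number $C_v$ of nodes of $H$ that it names.

**Errors.** A method $\mathcal M$ maps the reports to an estimate $\hat\rho$ of $h/n$. Its error is $\mathcal E_{\mathcal M}=\max\{n\hat\rho/h,\ h/(n\hat\rho)\}$. A method may be randomized, and may know $n$, $\rho$, $\beta$, all in-degrees and the respondents' identities. It does not see the edges.

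**Problem definition.** We study the optimal failure probability

$$\mathcal P_m=\inf_{\mathcal M}\ \mathbb E_G\Big[\max_{H\text{ admissible}}\Pr[\mathcal E_{\mathcal M}>\beta\mid G]\Big].$$

**The threshold.** The function $f(a)=a\ln a-a+1$ decreases from 1 to 0 on $(0,1]$ and increases from 0 to 1 on $[1,e]$. Hence there are unique $a_-<1<a_+<e$ with

$$f(a_-)=f(a_+)=:J,\qquad a_+/a_-=\beta^2 .$$

Solving gives $a_\pm=e^{1-x\coth x\pm x}$ with $x=\ln\beta$, and then formula (1). As $\beta$ grows, $J$ increases continuously and strictly from 0 to 1.

Fix a slack $\eta\in(0,1/2]$ and a number $\bar\beta>1$, and assume $1<\beta\le\bar\beta$. Unless stated otherwise, *constants depend only on $\eta$ and $\bar\beta$*. Since $f(a)\sim(\ln a)^2/2$ near 1, we have $J=\Theta(\epsilon^2)$. For the same reason, there is a constant $A\ge1$ such that both $a=a_\pm$ satisfy

$$A^{-1}\le a\le A,\qquad A^{-1}\sqrt J\le|\ln a|\le A\sqrt J,\qquad |a-1|\le A\sqrt J. \tag{2}$$

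Define

$$\tau_-=(1-\eta)d_*,\qquad \tau_+=(1+\eta)\frac{\ln(e^2\beta^4/\rho)}{J}.$$

For small $\rho$, we have $\tau_+\le(1+2\eta)d_*$. The degree sequence enters our bounds through

$$\phi=\frac1n\sum_ve^{-\rho JR_v},\qquad q(\tau)=\frac1n\max\{k\le n:R_1+\dots+R_k\le\tau n\},\qquad \Phi(\tau)=\max\{\phi,q(\tau)\}.$$

Note that $\Phi(\tau)<1$ exactly when $\bar d>\tau$.

**NSUM estimators.** MoR is $\frac1m\sum_{v\in S}C_v/R_v$. RoS is the root $\theta$ of $\sum_{v\in S}(C_v-\theta R_v)=0$. We clip the terms of this equation. Let $\psi(y)=\max\{-1,\min\{1,y\}\}$. For a parameter $L>0$ and a constant $K$ fixed in Appendix C, put

$$b(\theta)=\frac{K(1+\theta JL)}{\sqrt J},\qquad T(\theta)=\sum_{v\in S}\psi\Big(\frac{C_v-\theta R_v}{b(\theta)}\Big).$$

Each argument of $\psi$ has negative derivative in $\theta\ge0$. So $T$ is continuous and nonincreasing, and $T(0)\ge0\ge T(1)$. Let $\hat\theta$ be its smallest zero. The *Clipped Ratio of Sums* is

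$$\hat\rho_{\rm CRoS}=\frac{n-1}{n}\cdot\frac{\hat\theta}{\sqrt{a_-a_+}}.$$

**Lower Bound for Adversarial Hidden Sets.** The adversary can make a small set of often-named nodes produce exactly the same distribution of reports as a larger set of rarely named nodes.

**Theorem 1.** *There are constants $\rho_0,c_1>0$ such that the following holds whenever $\rho\le\rho_0$ and*

$$\Delta\, d_*^4\le n\rho^{1-\eta/2}. \tag{3}$$

*(a) With $k=nq(\tau_-)$, we have $\mathcal P_m\ge\frac25\binom km/\binom nm$. In particular, if $\bar d\le(1-\eta)d_*$, then $\mathcal P_m\ge2/5$ for every $m\le n$.*

*(b) If also $\epsilon\rho n\ge1$ and $m\le n\Phi(\tau_-)/2$, then $\mathcal P_m\ge\frac14\Phi(\tau_-)^{c_1m}$.*

For fixed $\rho$ and $\beta$, condition (3) holds for large $n$ as soon as $\Delta=o(n)$.

*Proof.* Throughout, $\rho_0$ is taken sufficiently small. Let $\lambda=\tau_-$ and $B=\{1,\dots,k\}$. The adversary simulates dummy respondents, each naming one independent uniform node of $V$, until $B$ and the dummies have total degree $\lfloor\lambda n\rfloor$. Call the members of $B$ and the dummies *rows*. The *load* $D_u$ of a node $u$ is the number of rows that name it. Define

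$$\mathcal W_-=(a_-\lambda-8\sqrt\lambda,\ a_-\lambda),\qquad \mathcal W_+=(a_+\lambda,\ a_+\lambda+8\sqrt\lambda),\qquad N=n\rho^{1-3\eta/4}.$$

By Lemma 1 (Appendix B), with probability at least $19/20$ each of these two windows contains the loads of at least $N$ nodes. Suppose this holds.

Since $\lambda\ge\frac12\ln(1/\rho)$ is large, any integers $i\in\mathcal W_-$ and $j\in\mathcal W_+$ lie in $[1,3\lambda]$ and satisfy $\beta^2<j/i=O(1)$. By (3),

$$N=\rho^{-3\eta/4}\cdot\rho n,\qquad N\ge\rho^{-\eta/4}\Delta\lambda^4. \tag{4}$$

*Forming groups.* Partition the nodes into classes of equal load, and shuffle each class uniformly and independently. Call a class *large* if it has at least $N/(6\lambda)$ nodes. In each window, the large classes contain at least $N/2$ nodes in total.

Repeat the following step. Take the smallest $i\in\mathcal W_-$ and $j\in\mathcal W_+$ whose classes are large and each have at least $3\lambda$ unused nodes. Form a *group* from the next $j$ nodes of load $i$ (its light side) and the next $i$ nodes of load $j$ (its heavy side). Both sides have total load $ij$. Stop once the heavy sides contain at least $2\rho n$ nodes in total.

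Before stopping, only $O(\rho n)$ nodes have been used. The process can get stuck only after using at least $N/2-9\lambda^2$ nodes. By (4), it therefore never gets stuck.

*Discarding conflicts.* Two nodes *conflict* if some row names both, or if one lies in $B$ and names the other. A group is *clean* if no two of its nodes conflict. A node of load at most $3\lambda$ conflicts with at most $3\lambda\Delta+\Delta\le4\lambda\Delta$ nodes.

Fix the choices of all rows and consider two positions in a group. Given the node in the first position, the node in the second is uniform over at least $N/(12\lambda)$ nodes. A group has at most $18\lambda^2$ pairs, so by (4) it fails to be clean with probability at most

$$18\lambda^2\cdot\frac{48\lambda^2\Delta}{N}\le864\rho^{\eta/4}\le\frac1{40}.$$

By Markov's inequality, with probability at least $19/20$ the clean groups contain at least half of the heavy nodes.

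Let $H_+$ and $H_-$ be the unions of the heavy and light sides of the clean groups. With overall probability at least $9/10$, the construction succeeds and

$$|H_+|\ge\rho n,\qquad |H_-|>\beta^2|H_+|. \tag{5}$$

Both sets are then admissible, since they are disjoint and nonempty.

*Indistinguishability.* Condition on the loads, the groups, the number of nodes each row names in each group, and the nodes each row names outside all groups. This information determines which groups are clean and whether (5) holds.

The groups depend on the rows' choices only through the loads. Hence those choices remain uniform over all configurations consistent with the conditioning. The set of these configurations is a product over the groups.

In a clean group with loads $i$ and $j$, exactly $2ij$ rows name one node each, and none of these rows belongs to the group. Every assignment of these rows to the group's nodes with the prescribed loads is therefore allowed. So the rows naming the heavy side form a uniform $ij$-subset of the $2ij$ rows. The rows naming the light side form its complement, which has the same law. Consequently $(C_v)_{v\in B}$ has the same conditional law for $H=H_+$ as for $H=H_-$.

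If $S\subseteq B$, the estimate thus has the same law in the two cases. By (5), no value is within a factor $\beta$ of both prevalences, so the two conditional failure probabilities sum to at least 1. Hence $2\mathcal P_m\ge\frac9{10}\Pr[S\subseteq B]$, which proves (a).

For (b), first suppose $\Phi(\tau_-)=q(\tau_-)$. Apply (a) and the lower bound in Fact 2 (Appendix A) with $x_v=\mathbf 1\{v\in B\}$. If instead $\Phi(\tau_-)=\phi$, apply Lemma 2 (Appendix B) and Fact 2 with $x_v=e^{-\rho JR_v}$. ∎

## 3 Upper Bounds on the Error in Random Networks

### 3.1 Upper Bound on the Error of the CRoS Estimator

Our main upper bound needs neither condition (3) nor small $\rho$. It is proved in Appendix C. Write $\delta_0=7(\rho^{\eta/2}/e)^{\rho n}$.

**Theorem 2.** *There is a constant $c_2>0$ such that the following holds. Suppose $\bar d>\tau_+$, and let $L=R_{k+1}$ with $k=nq(\tau_+)$. With probability at least $1-\delta_0$ over $G$, for every admissible $H$ and every $m\le n$,*

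$$\Pr[\mathcal E_{\rm CRoS}>\beta\mid G]\le2\,\Phi(\tau_+)^{c_2m}.$$

*On the same event, $\mathcal E_{\rm CRoS}\le\beta$ for every admissible $H$ when $S=V$.*

Under the hypotheses of Theorems 1(b) and 2, we obtain

$$\tfrac14\,\Phi(\tau_-)^{c_1m}\ \le\ \mathcal P_m\ \le\ 2\,\Phi(\tau_+)^{c_2m}+\delta_0 .$$

For comparison, consider a fixed $H$ and degrees drawn independently with the law of $R$. The RoS bound of [5, Theorem 3] then equals $(\mathbb Ee^{-\rho f(\beta)R})^m+(\mathbb Ee^{-\rho f(1/\beta)R})^m$, which corresponds to $\phi^{\Theta(m)}$. The term $q$ is therefore the whole cost of letting the adversary see the network.

### 3.2 Sample Size

**Theorem 3.** *There is a constant $c_3>0$ such that the following holds for $0<\delta<1/4$.*

*(a) If $\bar d>\tau_+$ and $m\ge\dfrac{\ln(2/\delta)}{c_2\ln(1/\Phi(\tau_+))}$, then with probability at least $1-\delta_0$ over $G$, CRoS fails with probability at most $\delta$ on each admissible $H$.*

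*(b) If $\bar d>\tau_+$ and $m\ge\dfrac{\ln(2/\delta)}{c_3(1-\Phi(\tau_+))}$, the same holds with $L=c_3m\tau_+/\ln(2/\delta)$. This choice requires no knowledge of the degree sequence.*

*(c) If $\rho\le\rho_0$, $\epsilon\rho n\ge1$ and (3) hold, then $\mathcal P_m\le\delta$ requires*
$$m\ge\min\Big\{\frac{n\Phi(\tau_-)}2,\ \frac{\ln(1/(4\delta))}{c_1\ln(1/\Phi(\tau_-))}\Big\}.$$

*Proof.* Parts (a) and (c) are rearrangements of Theorems 2 and 1(b). Part (b) is proved at the end of Appendix C. ∎

Since $1/(1-\Phi)\le1+1/\ln(1/\Phi)$, part (b) costs only a constant factor and an additive $O(\ln(1/\delta))$ over part (a).

Now fix $\rho$ and $\beta$, and draw the degrees from a fixed distribution with mean above $\tau_+$. Choose $r$ with $\mathbb E\min\{R,r\}>\tau_+$. We have $\frac1n\sum_v\min\{R_v,r\}\le\tau_++(1-q(\tau_+))r$. By the law of large numbers, $\Phi(\tau_+)$ is then bounded away from 1 with high probability. Taking $\delta=n^{-\alpha}$ gives the $O(\log n)$ sample size of [5, Theorem 4], now for all admissible hidden sets.

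### 3.3 Full Sampling

Take $S=V$ and $\rho=1/n$, so that every nonempty proper subset is admissible. We say that the *optimal error is asymptotic to $\beta_n$* if two statements hold for every small fixed $\xi>0$:

- Some method, with probability $1-o(1)$ over $G$, has error at most $(1+\xi)\beta_n$ on all admissible $H$.
- For the target error $(1-\xi)\beta_n$, we have $\mathcal P_n\ge2/5$ for large $n$.

Here $\beta_n$ may be unbounded.

**Theorem 4.** *(a) If $\bar d\le(1-\eta)\ln n$ and $\Delta\bar d=o(n)$, the optimal error is asymptotic to $\sqrt{ne^{-\bar d}}$.*

*(b) If $\bar d/\ln n\to c\in(1,\infty)$ and $\Delta=n^{o(1)}$, the optimal error is asymptotic to $J^{-1}(1/c)$.*

*Proof.* (a) Let $\nu=ne^{-\bar d}\ge n^\eta$, and let $N_0$ count the nodes named by nobody. A node $u$ is unnamed with probability

$$\prod_{v\ne u}\Big(1-\frac{R_v}{n-1}\Big)=e^{-\bar d+O(\Delta\bar d/n)}.$$

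By Fact 3 and Chebyshev's inequality, $N_0=(1+o(1))\nu$ with probability $1-o(1)$. Hiding one unnamed node or all of them gives $C_v=0$ for every $v$. So for any target below $\sqrt{N_0}$, every method fails on one of these two sets with probability at least $1/2$.

For the upper bound, Chernoff's inequality and a union bound show that, with probability $1-o(1)$, no node is named more than $6\ln n$ times. With $C_V=\sum_vC_v$, every admissible $H$ then satisfies

$$\max\{1,C_V/(6\ln n)\}\le h\le C_V+N_0\le(1+o(1))(C_V+\nu).$$

Estimate $h$ by the geometric mean of the left side and $C_V+\nu$. The error is at most $(1+o(1))\sqrt{\nu+6\ln n}=(1+o(1))\sqrt\nu$.

(b) Fix $\beta>1$. If $J(\beta)>1/c$, then $\bar d>\tau_+$ for small $\eta$ and large $n$, and Theorem 2 applies with $\delta_0=O(n^{-\eta/2})$. If $J(\beta)<1/c$, then $\bar d\le\tau_-$ for small $\eta$ and large $n$. Condition (3) reads $\Delta d_*^4\le n^{\eta/2}$, which holds for large $n$, so Theorem 1(a) applies. ∎

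## 4 Bounds for Erdős–Rényi and Scale-Free Networks

### 4.1 Erdős–Rényi Network

As in [5], consider the directed graph $G(n,p)$ conditioned on having no zero in-degree. For $p(n-1)=c\ln n$, Theorem 4 gives optimal error $n^{(1-c)/2}$ if $0<c<1$, and $J^{-1}(1/c)$ if $c>1$.

For fixed $p(n-1)$, with high probability the in-degrees have empirical variance at most $2\bar d$ and maximum at most $\sqrt n$. The next result covers all such sequences.

**Theorem 5.** *Fix $\beta$, $\alpha>0$, and $\rho$ below a sufficiently small constant. Suppose $\frac1n\sum_v(R_v-\bar d)^2\le2\bar d$, $\Delta\le\sqrt n$ and $\bar d\ge(1+\eta)d_*$. For large $n$, the least $m\ge1$ with $\mathcal P_m\le n^{-\alpha}$ is*

$$\Theta\Big(\Big\lceil\frac{\alpha\ln n}{\rho\epsilon^2\bar d}+\frac{\alpha\ln n}{\ln(\bar d/d_*)}\Big\rceil\Big).$$

*Proof.* Let $y=\rho J\bar d$ and $z=\ln(\bar d/d_*)\ge\ln(1+\eta)$. We may assume $d_*\ge16$.

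For the lower bound, Jensen's inequality gives $\phi\ge e^{-y}$. The smallest degrees average at most $\bar d$, so $q(\tau_-)\ge\tau_-/\bar d-1/n\ge d_*/(4\bar d)$. Thus $\ln(1/\Phi(\tau_-))=O(\min\{y,z\})$ and $n\Phi(\tau_-)\ge\sqrt n$. Now apply Theorem 3(c).

For the upper bound, define $\tau_+$ with slack $\eta/4$, so that $\tau_+\le(1+\eta/3)d_*$. Write $q=q(\tau_+)$. Cauchy–Schwarz gives $q\bar d-\tau_+\le\sqrt{2q\bar d}$. Hence $q\bar d\le\tau_++O(\sqrt{\tau_+})\le(1+\eta/2)d_*$, and $\ln(1/q)=\Omega(z)$.

At most a fraction $8/\bar d$ of the degrees are below $\bar d/2$, so

$$\phi\le8/\bar d+(1-8/\bar d)e^{-y/2}.$$

If $y\le2$, this gives $1-\phi\ge y/8$. If $y>2$, it gives $\phi\le\max\{e^{-z},e^{-y/8}\}$. Therefore $\ln(1/\Phi(\tau_+))=\Omega(\min\{y,z\})$. Apply Theorem 3(a) with $\delta=n^{-\alpha}/2$, noting that $\delta_0$ is exponentially small in $n$. ∎

**The bound for MoR and RoS.** The classical estimators do not achieve this sample size.

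**Proposition 1.** *Suppose all in-degrees equal $d$, $\rho n$ is an integer, $\beta\rho<1$, and $u:=\lfloor\beta\rho m\rfloor+1\le\rho n/(4d)$. Every such network has a hidden set of prevalence $\rho$ on which MoR and RoS fail with probability at least $(\rho/(4d))^u$.*

*Proof.* Choose $\lfloor\rho n/d\rfloor\ge\rho n/(2d)$ nodes. Put all their in-neighbors in $H$, and pad $H$ to size $\rho n$. The first $u$ respondents all belong to the chosen nodes with probability at least $(\rho/(4d))^u$. In that case both estimates are at least $u/m>\beta\rho$. ∎

For example, fix $\beta$ and $\alpha$, and let $d=1/\rho$ be a large integer. To reach failure probability $n^{-\alpha}$ as $n\to\infty$, MoR and RoS need $\Omega(\ln n/(\rho\ln(1/\rho)))$ samples. CRoS needs $O(\ln n)$, with a constant independent of $\rho$.

### 4.2 Scale-Free Network

Draw the in-degrees independently with $\Pr[R=j]\propto j^{-\gamma}$ on $\{1,\dots,n-1\}$, for a fixed $\gamma>2$. In probability, $\Delta/n\to0$ and $\bar d\to\mu_\gamma=\sum_{j\ge1}j^{1-\gamma}/\sum_{j\ge1}j^{-\gamma}$.

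For fixed $\beta$ and $\rho\le\rho_0$, a logarithmic sample therefore suffices if $\mu_\gamma>\tau_+$, and even full sampling fails if $\mu_\gamma<\tau_-$. Without a prevalence bound, Theorem 4(a) gives optimal error asymptotic to $e^{-\mu_\gamma/2}\sqrt n$.

## 5 Conclusions and Future Work

In the random networks of [5], the hidden set need not be independent of the network, provided the mean degree is above a sharp threshold. The table summarizes the bounds, under the hypotheses of the listed theorems.

| Setting | Bound | Theorem |
|---|---|---|
| $\bar d\le\tau_-$ | $\mathcal P_m\ge2/5$ for all $m$ | 1 |
| $\bar d>\tau_+$ | $\frac14\Phi(\tau_-)^{c_1m}\le\mathcal P_m\le2\Phi(\tau_+)^{c_2m}+\delta_0$ | 1, 2 |
| Erdős–Rényi, failure probability $1/n$ | $m=\Theta\big(\frac{\ln n}{\rho\epsilon^2\bar d}+\frac{\ln n}{\ln(\bar d/d_*)}\big)$ | 5 |
| All $H$, $\bar d\le(1-\eta)\ln n$ | optimal error $\sim\sqrt{ne^{-\bar d}}$ | 4 |
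| All $H$, $\bar d\sim c\ln n$, $c>1$ | optimal error $\to J^{-1}(1/c)$ | 4 |

We have not optimized the constants $c_1,c_2,K,\rho_0$, and we have not tested CRoS on data. It remains open to find the exact threshold at a fixed prevalence, to remove condition (3), and to treat bidirectional random networks.

# Appendices

## A Bounds for Sampling Without Replacement

**Fact 1** ([7, Theorem 4]). Let $C$ count the marked items in $r$ draws without replacement from a population with marked fraction $p$. For all real $u$,
$$\mathbb Ee^{uC}\le(1-p+pe^u)^r\le\exp(pr(e^u-1)).$$

**Fact 2.** Let $x_v\ge0$, $v\in V$, have average $\bar x$. Then $\mathbb E\prod_{v\in S}x_v\le\bar x^m$. If all $x_v\le1$ and $m\le n\bar x/2$, then also $\mathbb E\prod_{v\in S}x_v\ge\bar x^{2m}$.

*Proof.* The upper bound is Maclaurin's inequality. For the lower bound, after any $i<m$ draws, the next value has conditional mean at least $(n\bar x-i)/(n-i)\ge\bar x/(2-\bar x)\ge\bar x^2$. ∎

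**Fact 3** ([9]). Suppose rows independently name uniform subsets of fixed sizes from fixed ground sets, and $D_u$ rows name $u$. Then the $D_u$ are negatively associated. In particular, for any half-line, the number of $u$ with $D_u$ in that half-line has variance at most its mean.

**Fact 4** (Bretagnolle–Huber; [16, Lemma 2.6]). The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

## B Lemmas Used in Theorem 1

**Lemma 1.** *In the proof of Theorem 1, with probability at least $19/20$, each of $\mathcal W_-$ and $\mathcal W_+$ contains the loads of at least $n\rho^{1-3\eta/4}$ nodes.*

*Proof.* Put $\ell=\ln(1/\rho)$, so that $\lambda J=(1-\eta)\ell$. A load $D=D_u$ is a sum of independent Bernoulli variables with parameters $p_i\le\Delta/(n-1)$. By (3), these parameters are small, $\sum p_i=\lambda+O(1)$, and $\sum p_i^2=O(1)$. Hence, uniformly for $z\in(0,3]$,

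$$\ln\mathbb Ez^D=(z-1)\lambda+O(1). \tag{6}$$

Fix a sign and let $z=a_\pm\pm4/\sqrt\lambda$. The corresponding window has center $z\lambda$ and radius $4\sqrt\lambda$.

Tilt the law by $z^D$. The summands remain independent, now with parameters $zp_i/(1+(z-1)p_i)$. So $D$ has tilted mean $z\lambda+O(1)$ and tilted variance at most $3\lambda$. By Chebyshev's inequality, the window has tilted probability at least $1/2$. Undoing the tilt and using (6) gives

$$\Pr[D\in\mathcal W_\pm]\ge\exp\big(-\lambda f(z)-4\sqrt\lambda\,|\ln z|-O(1)\big).$$

We have $\lambda^{-1/2}=O(\sqrt J)$. So by (2), $|f'(y)|=|\ln y|=O(\sqrt J)$ for all $y$ between $a_\pm$ and $z$. It follows that $\lambda f(z)=\lambda J+O(\sqrt\ell)$ and $\sqrt\lambda\,|\ln z|=O(\sqrt\ell)$. The number $Z$ of nodes with load in the window therefore satisfies

$$\mathbb EZ\ge n\rho^{1-\eta}e^{-O(\sqrt\ell)}\ge2n\rho^{1-3\eta/4}.$$

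Markov's inequality and (6) at $a_\pm$ show that $\Pr[D>a_+\lambda]$ and $\Pr[D<a_-\lambda]$ are both $O(\rho^{1-\eta})$. Thus $Z$ is the difference of two half-line counts, each with mean $O(n\rho^{1-\eta})$. Fact 3 gives $\operatorname{Var}Z=O(n\rho^{1-\eta})$. Since $n\rho\ge1$,

$$\Pr[Z<\mathbb EZ/2]\le\rho^\eta e^{O(\sqrt\ell)}\le1/40$$

for small $\rho_0$. A union bound over the two windows finishes the proof. ∎

**Lemma 2.** *If $\rho\le\rho_0$, $\epsilon\rho n\ge1$ and (3) hold, then for a constant $c\ge1$,*
$$\mathcal P_m\ge\frac14\Big(\mathbb E_S\prod_{v\in S}e^{-\rho JR_v}\Big)^c.$$
*This holds even if $H$ must be chosen before $G$.*

*Proof.* Fix nested sets $H_0\subset H_1$ of sizes $h_0=\lceil\rho n\rceil$ and $h_1=\lfloor\beta^2h_0\rfloor+1$. Then $h_1-h_0=O(\epsilon h_0)$. For small $\rho_0$, both $h_1$ and $\Delta$ are at most $n/4$.

For a node $v$, put $g=|H_0\setminus\{v\}|$ and $g'=|H_1\setminus\{v\}|$. Then $g+1\ge h_0$ and $0\le g'-g\le h_1-h_0$. We bound the divergence of the law of $C_v$ under $H_0$ from its law under $H_1$. It is zero if $g'=g$, so assume $g'\ge g+1$.

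Reveal, one at a time, whether the nodes named by $v$ are hidden. Suppose $i<R_v$ have been revealed and $x$ of them are hidden. The next is hidden with probability $(g-x)/(n-1-i)$ under $H_0$, and $(g'-x)/(n-1-i)$ under $H_1$. Bounding KL by $\chi^2$, this step contributes at most

$$\frac{(g'-g)^2}{(g'-x)(n-1-i-g'+x)}\le\frac{2(h_1-h_0)^2}{n\,(g-x+1)}.$$

Under $H_0$, the variable $g-x$ is hypergeometric with $n-1-i$ draws. The identity $\binom gj/(j+1)=\binom{g+1}{j+1}/(g+1)$ and Vandermonde's formula give

$$\mathbb E\frac1{g-x+1}\le\frac{n}{(g+1)(n-i)}\le\frac4{3h_0}.$$

By the chain rule and data processing, the divergence for $C_v$ is at most $8R_v(h_1-h_0)^2/(3nh_0)\le c\rho JR_v$.

Given $S$, the reports are independent. No estimate is within a factor $\beta$ of both prevalences. Fact 4 therefore gives $2\mathcal P_m\ge\frac12\mathbb E_S\exp(-c\rho J\sum_{v\in S}R_v)$, and Jensen's inequality completes the proof. ∎

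## C Proofs of Theorem 2 and Theorem 3(b)

Set

$$\zeta=\min\Big\{\frac\eta6,\frac1{2\ln\bar\beta}\Big\},\quad K_0=\max\Big\{\frac1\zeta,\ 2A^2,\ 2+2\ln\frac2\zeta\Big\},\quad K=A^2K_0,\quad K_1=A^4K_0 .$$

Write $q=q(\tau_+)$, $k=nq$ and $\Phi=\Phi(\tau_+)$. Since $1\le\tau_+<\bar d$, we have $1\le k<n$. Steps 1–4 apply to any $L$ with

$$\sum_v\min\{R_v,L\}\ge n\tau_+. \tag{7}$$

This includes $L=R_{k+1}$, because $R_1+\dots+R_{k+1}>n\tau_+$.

**Step 1: reduction to two sums.** Fix an admissible $H$ and $a\in\{a_-,a_+\}$. Define

$$p=\frac h{n-1},\quad t=\ln a,\quad s=pJ,\quad W=1+sL,\quad M=|t|\,b(ap),\quad \kappa=\frac{\zeta}{3M}.$$

Then $|t|\le2\ln\beta$ and $s\ge\rho J$. By (2), $K_0W\le M\le K_1W$. For each node, put

$$Y_v=t(C_v-apR_v),\qquad X_v=M\psi(Y_v/M),\qquad F_v=X_v+\kappa X_v^2,\qquad w_v=\min\{sR_v,W\}.$$

We have $\sum_{v\in S}X_v=\operatorname{sign}(t)\,M\,T(ap)$. If this sum is negative for both values of $a$, then $a_-p<\hat\theta<a_+p$, and hence $\mathcal E_{\rm CRoS}\le\beta$.

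**Step 2: one node.** We claim that

$$\mathbb Ee^{F_v}\le\beta^{4\cdot\mathbf 1\{v\in H\}}e^{-(1-\zeta)w_v},\qquad \mathbb Ee^{Y_v}\le\beta^{2\cdot\mathbf 1\{v\in H\}}e^{-sR_v}. \tag{8}$$

First let $v\notin H$, and drop the subscript. Since $t<1$,

$$J=a(e^{-t}-1+t)=at^2\int_0^1(1-y)e^{-ty}\,dy\ge at^2/e .$$

For $|u|\le\zeta$ we have $|ut|\le1$, so $e^{ut}-1-ut\le u^2t^2$. Fact 1 then gives

$$\mathbb Ee^{(1+u)Y}\le\exp\big(pR\,[-J+a(e^{ut}-1-ut)]\big)\le e^{-(1-eu^2)sR}. \tag{9}$$

Taking $u=0$ proves the second bound in (8).

For the first bound we use $\ln\cosh y\ge\frac13\min\{y^2,|y|\}$. This follows from $\cosh y\ge1+y^2/2$ when $|y|\le1$, and from convexity otherwise. There are two cases.

- If $Y\ge-M$, then $X\le Y$ and $X^2\le\min\{Y^2,M|Y|\}$. Since $M\ge1/\zeta$, we get $\kappa X^2\le\ln\cosh(\zeta Y)$. Hence $e^F\le e^Y\cosh(\zeta Y)$.
- If $Y<-M$, then $F=-M+\zeta M/3\le-M/2$.

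By (2), $\mathbb EY^2\le t^2\big(pR+(a-1)^2p^2R^2\big)\le A^4(sR+s^2R^2)$. As $M\ge2A^2$, Markov's inequality gives $\Pr[Y<-M]\le\min\{1,sR\}\le w$.

Now apply (9) with $u=\pm\zeta$. Using $e\zeta^2\le\zeta/2$ and $M/2\ge w+\ln(2/\zeta)$, we obtain

$$\mathbb Ee^F\le e^{-(1-\zeta/2)w}+we^{-M/2}\le e^{-(1-\zeta/2)w}(1+\zeta w/2)\le e^{-(1-\zeta)w}.$$

Finally, let $v\in H$. Mark one extra node outside $H$, which exists because $h<n$. The resulting count has the law just analyzed and differs from $C_v$ by at most 1. As functions of the count, $Y_v$ is $|t|$-Lipschitz and $F_v$ is $2|t|$-Lipschitz. Since $e^{|t|}\le\beta^2$, this proves (8).

**Step 3: all hidden sets.** Let $Q_v=\frac14sR_v\,\mathbf 1\{Y_v>-sR_v/2\}$. The second bound in (8) and Markov's inequality give

$$\mathbb Ee^{Q_v}\le\beta^{4\cdot\mathbf 1\{v\in H\}}\big(1+e^{-sR_v/4}\big).$$

By Jensen's inequality, $\sum_ve^{-sR_v/4}\le n\phi^{1/4}$. Put

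$$\Lambda=(1-2\zeta)hJ\tau_+\ge(1+\eta/2)\,h\ln(e^2\beta^4/\rho).$$

For fixed $H$, the counts $C_v$ are independent. By Markov's inequality, each of the inequalities

$$\sum_{v\in V}F_v\le-(1-\zeta)\sum_{v\in V}w_v+\Lambda,\qquad \sum_{v\in V}Q_v\le n\phi^{1/4}+\Lambda \tag{10}$$

fails with probability at most $\beta^{4h}e^{-\Lambda}$. There are at most $(e/\rho)^h$ admissible sets of size $h$, and two values of $a$. The total failure probability is therefore at most

$$4\sum_{h\ge\rho n}(\rho^{\eta/2}/e)^h\le\delta_0 .$$

From now on, fix a network satisfying (10) for all admissible $H$ and both values of $a$. By (7), $\sum_vw_v\ge sn\tau_+\ge hJ\tau_+$. So (10) implies

$$\sum_{v\in V}F_v\le-\zeta\sum_{v\in V}w_v. \tag{11}$$

In particular $\sum_{v\in V}X_v<0$, which proves the full-sampling claim.

**Step 4: sampling.** Since $|\kappa X_v|\le1$, we have $e^{\kappa X_v}\le1+\kappa F_v$. Fact 2 and (11) give

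$$\Pr\Big[\sum_{v\in S}X_v\ge0\Big]\le\Big(\frac1n\sum_ve^{\kappa X_v}\Big)^m\le\exp\Big(-\frac{\zeta^2m}{3K_1}\cdot\frac1n\sum_v\frac{w_v}W\Big).$$

If $sL\le1$, then $w_v/W\ge\frac12\min\{1,sR_v\}\ge\frac12(1-e^{-\rho JR_v})$. If $sL>1$, then $w_v/W\ge\frac12\min\{1,R_v/L\}$. With $c_3=\zeta^2/(6K_1)$, we obtain

$$\Pr\Big[\sum_{v\in S}X_v\ge0\Big]\le\exp\Big(-c_3m\min\Big\{1-\phi,\ \frac1n\sum_v\min\{1,R_v/L\}\Big\}\Big). \tag{12}$$

**Step 5: proof of Theorem 2.** Take $L=R_{k+1}$. Then (12) is at most $e^{-c_3m(1-\Phi)}$. Let $\sigma=1/(4K_1+1)$ and $\Phi_0=32^{-8/\sigma}$.

If $\Phi\ge\Phi_0$, then $1-\Phi\ge\Phi_0\ln(1/\Phi)$. So (12) is at most $\Phi^{c_3\Phi_0m}$.

Now suppose $\Phi<\Phi_0$. Call $v$ *good* if $R_v\ge L$, $sR_v\ge1$ and $Y_v\le-sR_v/2$. A good node has $sR_v\ge W/2$, and hence $X_v\le-W/4$.

At most $k$ nodes have $R_v<L$, and at most $en\phi$ nodes have $sR_v<1$. Every other node that is not good has $Q_v\ge\frac14\max\{1,sL\}$. Since $\Lambda\le sn\tau_+<s(k+1)L\le2skL$, (10) shows that there are at most $4n\phi^{1/4}+8k$ of these. In total, the fraction of nodes that are not good is at most $16\Phi^{1/4}<1$.

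Every node has $X_v\le K_1W$. So $\sum_{v\in S}X_v\ge0$ requires at least $\sigma m$ sampled nodes that are not good. A union bound over their positions in the sample bounds the probability of this by

$$2^m(16\Phi^{1/4})^{\sigma m}\le\Phi^{\sigma m/8}.$$

Summing over the two values of $a$ proves Theorem 2 with $c_2=\min\{c_3\Phi_0,\sigma/8\}$. ∎

**Proof of Theorem 3(b).** The hypothesis on $m$ gives $L\ge\tau_+/(1-q)$. If $L\ge R_{k+1}$, then (7) holds as before. Otherwise, the $n-k$ largest degrees contribute $(n-k)L\ge n\tau_+$, so (7) holds again.

By (7), the minimum in (12) is at least $\min\{1-\phi,\tau_+/L\}\ge\ln(2/\delta)/(c_3m)$. Each of the two sums is therefore nonnegative with probability at most $\delta/2$. ∎
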